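\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\logdet}{\operatorname{logdet}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Bounds on the number of forward and adjoint solves for empirical Bayes estimation over a finite dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many applications of the forward operator and its adjoint are needed to compute the empirical Bayes estimate in a linear-Gaussian inverse problem. The hyperparameter takes one of $M$ values, the data are drawn from the model, and only solves are charged. An algorithm must minimize the negative log marginal posterior to within $\gamma$, with probability $0.9$. For a fixed noise covariance, large $M$ and $\gamma\le c\log M$, we prove that every adaptive randomized algorithm needs order $\log^2M/(\gamma+\log\log M)$ solves in the worst case. A sketching method attains this order if the priors have bounded effective dimension, there are at most $M$ observations, and $\gamma$ is bounded away from zero. When the priors share one covariance, the last condition can be dropped, so the exact estimate costs $\Theta(\log^2M/\log\log M)$ solves. If the hyperparameter also enters a diagonal noise covariance, we show that order $M^{2/3}$ solves can be necessary.
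\end{abstract}

\section{Introduction}

The prior and the noise model of a Bayesian inverse problem usually contain hyperparameters that must be inferred from the data. The empirical Bayes (EB) approach selects the hyperparameters that maximize their marginal posterior. When the forward operator involves a partial differential equation, the main cost is the number of \emph{solves}, that is, products with this operator or its adjoint.

Hall-Hooper, Saibaba, Chung and Miller~\cite{HSCM} approximate the marginal posterior by $k$ steps of the generalized Golub-Kahan (genGK) bidiagonalization. This takes $2(k+1)$ solves for each hyperparameter value visited. They observe in \cite[Section 4.3]{HSCM} that one bidiagonalization serves the whole optimization if only the noise and prior variances are unknown. In their general model, the prior mean, the prior covariance and a diagonal noise covariance all depend on the hyperparameter, and the kernels may come from a dictionary. The bidiagonalization is then recomputed, so an exhaustive search over $M$ candidates costs $2(k+1)M$ solves. We ask how much of this cost any method can remove.

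\paragraph{Overview of Main Contributions.} The data are drawn from the model throughout, and $\gamma$ is the allowed error in the objective function.
\begin{enumerate}
\item For large $M$ and $\gamma\le c\log M$, we prove a lower bound of order $\log^2M/(\gamma+\log\log M)$ against all adaptive randomized algorithms. It holds with a fixed noise covariance, whether the priors differ only in their means or only in their covariances.
\item For a fixed noise covariance, we give a method that attains this order when the effective dimension is bounded, there are at most $M$ observations, and $\gamma$ is bounded away from zero. For priors with a common covariance, it does so down to $\gamma=0$.
\item The method rests on a bound for the Gaussian width of the set of near-minimizers. For a fixed noise covariance, this bound holds at all scales at once and in every dimension.
\item When the hyperparameter enters both the prior and a diagonal noise covariance, we prove a lower bound of order $M^{2/3}$, for every tolerance. No polylogarithmic cost is therefore possible in that setting.
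\end{enumerate}

\paragraph{Scope of the results.} Our bounds concern solves only; the arithmetic cost of the method is at least linear in $M$. The hard instances use random dictionaries with singular prior covariances, not Mat\'ern kernels. The constants are not optimized, and we report no numerical experiments.

\subsection{Related work}
Low-rank approximation of the marginal likelihood was used for EB estimation in \cite{ZLLM}. The method of \cite{CMSS} precomputes a preconditioner from a basis shared by all priors, and then performs new solves at each evaluation. Closest in aim to our upper bound is the work of Reilly and Stadler~\cite{RS}, who amortize one low-rank approximation by using a preconditioner that does not depend on the hyperparameter. These approaches need one subspace that serves the whole family. For $M$ priors of rank $k$, its dimension can be $kM$. We need no such subspace.

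Lower bounds on matrix-vector products are known for linear systems and spectral sums of a single matrix \cite{BHSW,DEM}. Amsel et al.~\cite{Amsel} show that approximating an unknown matrix by one of $M$ known matrices, within a constant factor, takes about $\sqrt{\log M}$ products. In our problem the known objects are the priors, and the operator is arbitrary. We know of no earlier lower bound on the solves needed for the EB estimate in terms of the size of the dictionary.

Several ideas in the proofs come from elsewhere. The first hard instance is modeled on Derrida's random energy model~\cite{Derrida}. Stopping an algorithm before it aligns with a hidden direction is related to the truncation argument of \cite{SER}. Our local approximations are those of the iterative Hessian sketch~\cite{PW}. The principle that noise separates a minimizer from its competitors appears in \cite{BV}, and near-maximizers of Gaussian fields are studied by Ornstein-Uhlenbeck perturbation in \cite{Chatterjee}. We also use an affinity argument in the style of \cite{BC}, spherical integrals as in \cite{GM}, and the maximal ergodic theorem as a source of dimension-free estimates, as in \cite{SS}.

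\subsection{Outline of the paper}
Section~\ref{sec:setup} defines the problem and its cost. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:upper} presents the method and its analysis. Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Background and Problem Setup}\label{sec:setup}

\subsection{Notation}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_B^2=x^\top Bx$. The Gaussian width of a bounded set $T$ is $w(T)=\E\sup_{x\in T}\inn{g}{x}$, where $g\sim\calN(0,I)$. It is invariant under translations, and $\operatorname{diam}T\le\sqrt{2\pi}\,w(T)$. We assume $M\ge16$ and set
\[ L=\log M,\qquad \Lambda=\gamma+\log L . \]

\subsection{Hierarchical Bayes formulation}
A \emph{dictionary} is a list $(\pi_i,\mu_i,Q_i,R_i)$, $1\le i\le M$. Here $\pi$ is a positive probability vector, $Q_i$ is positive semidefinite, and $R_i$ is diagonal and positive definite. The hyperparameter $\theta$ has law $\pi$. Given $\theta=i$, the data are
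\[ d=As+\eta,\qquad s\sim\calN(\mu_i,Q_i),\qquad \eta\sim\calN(0,R_i), \]
where $A\in\R^{m\times n}$ and $s,\eta$ are independent. Thus $d$ has the density $p_i$ of $\calN(A\mu_i,Z_i)$, with $Z_i=AQ_iA^\top+R_i$.

If the noise covariance is fixed, we rescale so that $R_i=I$. The posterior law of $As$ given $\theta=i$ is then $\calN(y_i,P_i)$, where
\[ y_i=d-Z_i^{-1}(d-A\mu_i),\qquad P_i=I-Z_i^{-1}. \]
We say that the \emph{effective dimension} is at most an integer $k\ge1$ if $\tr P_i\le k$ for all $i$. This holds whenever genGK converges quickly. Indeed, if $j$ steps leave the trace error $\xi_j$ of \cite[Proposition 3.2]{HSCM}, then $\tr P_i\le j+\xi_j$ by Ky Fan's inequality.

\subsection{The empirical Bayes problem and its cost}
The EB estimate minimizes the objective function of \cite{HSCM},
\[ \F_i=-\log\pi_i+\tfrac12\logdet Z_i+\tfrac12\|d-A\mu_i\|^2_{Z_i^{-1}} . \]
An algorithm receives the dictionary and $d$. It learns about $A$ only through solves $x\mapsto Ax$ and $y\mapsto A^\top y$, which it may choose adaptively and at random. All other computation is exact and free. The algorithm \emph{has tolerance $\gamma$} on a class of problems if, for every dictionary and operator in the class, its output $\hat\theta$ satisfies
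\[ \Prob\big\{\F_{\hat\theta}\le\min_i\F_i+\gamma\big\}\ge0.9 . \]
The probability is over $(\theta,s,\eta)$ and the choices of the algorithm.

\subsection{Tools from probability}
Besides Gaussian concentration and the Hanson-Wright inequality \cite{Vershynin}, we use four known facts.
\begin{enumerate}
\item[(T1)] \emph{Sudakov's inequality} \cite[Section 7.4]{Vershynin}. If $T$ contains $J$ points at mutual distances at least $r$, then $w(T)\ge cr\sqrt{\log J}$.
\item[(T2)] \emph{Matrix deviation} \cite{LMPV}. Let $S$ have $q$ rows and independent $\calN(0,1/q)$ entries. If $T$ lies in the ball of radius $r$ about $0$ and $u\ge1$, then with probability at least $1-2e^{-u^2}$,
\[ \sup_{x\in T}\big|\|Sx\|-\|x\|\big|\le C\,(w(T)+ur)/\sqrt q . \]
\item[(T3)] \emph{Hopf's maximal inequality} \cite{Garsia}. Let $\mathsf T$ be a positive contraction on $L^1$ of a probability space, with $\mathsf T1=1$. For $f\in L^1$ and $\lambda>0$,
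\[ \Prob\Big\{\sup_{j\ge1}\frac1j\sum_{l=0}^{j-1}\mathsf T^lf>\lambda\Big\}\le\E|f|/\lambda . \]
\item[(T4)] \emph{Gaussian conditioning} (see, e.g., \cite{BM}). Let a matrix $B$ with i.i.d.\ centered Gaussian entries be queried adaptively. At a stopping time, let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the spans of the answered forward and adjoint queries. The transcript determines $B-(I-\Pi')B(I-\Pi)$. Given the transcript, $(I-\Pi')B(I-\Pi)$ is distributed as $(I-\Pi')\tilde B(I-\Pi)$, where $\tilde B$ is an independent copy of $B$.
\end{enumerate}

\section{Lower bounds for hyperparameter estimation}\label{sec:lower}

\subsection{Hyperparameters in the prior}

\begin{proposition}\label{prop:lower}
Let $M\ge C$ and $0\le\gamma\le cL$. Consider the problems with $R_i=I$ and $m,n\le L^2$ in either of the following classes:
\begin{enumerate}
\item[(a)] all $Q_i=0$;
\item[(b)] all $\mu_i=0$, and all $Q_i$ have rank one.
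\end{enumerate}
Every algorithm with tolerance $\gamma$ on the class uses at least $cL^2/(\gamma+\log L)$ solves in the worst case.
\end{proposition}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

In both classes, any single $\F_i$ can be evaluated exactly with one solve, so the cost comes entirely from the search. In class (a) all log-determinants vanish. The quadratic term, which was the more accurate term in the experiments of \cite{HSCM}, is thus enough to make the search expensive.

The idea of the proof is as follows. With a random operator of size $n$, each $\F_i$ contains a hidden fluctuation of size $\sigma=L/\sqrt n$. Exponentially many candidates lie close to the best one, and these fluctuations lower the minimum by order $\sigma^2$. An algorithm with few solves can see a small part of every fluctuation, and the whole of fewer than $n$ of them. The first gains a small multiple of $\sigma^2$, and the second gains order $\sigma\sqrt{\log n}$. Comparing the latter with $\sigma^2$ produces the term $\log L$.

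\subsection{Hyperparameters in the prior and the noise}

\begin{proposition}\label{prop:noise}
Let $M\ge C$ and $\gamma\ge0$. There is a dictionary with at most $M$ candidates, with $Q_i=0$ and with each $R_i$ differing from the identity in one diagonal entry, on which every algorithm with tolerance $\gamma$ uses at least $cM^{2/3}$ solves in the worst case over $A$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:noise}. \end{proof}

Here the hyperparameter specifies the prior mean and names one sensor that is much more precise than the others. For the random operator used in the proof, the EB estimate equals the true hyperparameter with probability $0.99$. The data therefore determine the answer, and only the access to $A$ prevents an algorithm from finding it.

\section{Attaining the lower bound for a fixed noise covariance}\label{sec:upper}
In this section $R_i=I$. We use one random sketch of $A$ to approximate all candidates, and we spend further solves near those that remain competitive.

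\subsection{Approximations using a sketch}

\paragraph{Approximation to the log-determinants.} We first compute offsets $c_i$ that do not depend on the data. If all $Q_i$ are equal, the log-determinants do not affect the minimizer, and we set $c_i=-\log\pi_i$. Otherwise, let $G$ be a standard Gaussian matrix with $m$ columns and $q_0=\lceil Ck/\min\{\gamma,1\}^2\rceil$ rows. We compute $GA$ and then
\begin{equation}\label{eq:sphere}
 \zeta_i=\E_\omega\exp\big(-\tfrac12\,\omega^\top (GA)Q_i(GA)^\top\omega\big),
\end{equation}
where $\omega$ is uniform on the unit sphere of $\R^{q_0}$. We let $c_i$ be the median of $-\log(\pi_i\zeta_i)$ over $\lceil CL\rceil$ independent copies of $G$.

\paragraph{Approximation to the quadratic term.} For $x\in\mu_i+\operatorname{range}Q_i$, define
\[ f_i(x)=c_i+\tfrac12\|x-\mu_i\|^2_{Q_i^\dagger}+\tfrac12\|d-Ax\|^2 . \]
Its minimum is $\tF_i=c_i+\frac12\|d-A\mu_i\|^2_{Z_i^{-1}}$. Let $S\in\R^{q\times m}$ have independent $\calN(0,1/q)$ entries, and put $E=S^\top S-I$. Given an \emph{anchor} $y\in\R^m$, the local model of candidate $i$ is
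\begin{equation}\label{eq:local}
\begin{aligned}
 f_i^y(x)&=c_i+\tfrac12\|x-\mu_i\|^2_{Q_i^\dagger}+\tfrac12\|d-y\|^2-\inn{d-y}{Ax-y}+\tfrac12\|S(Ax-y)\|^2\\
 &=f_i(x)+\tfrac12(Ax-y)^\top E(Ax-y).
\end{aligned}
\end{equation}
The first line involves $A$ only through $SA$ and $A^\top(d-y)$. Once $SA$ is known, an anchor of the form $y=Ax$ costs two solves, however many candidates use it.

\paragraph{Algorithm 1: sketch and prune.} Let $C_S$ and $C_T$ be large absolute constants. Set $q=\lceil C_S(k+L)L/\Lambda\rceil$ and $t_{\min}=\max\{\gamma/2,M^{-C_T}\}$.
\begin{enumerate}
\item Compute the offsets and $SA$. Set $\calC=\{1,\dots,M\}$ and $t=m+L$. Give every candidate the anchor $d$.
\item For each $i\in\calC$, minimize its local model. Call the minimizer $x_i$ and the minimum $\hF_i$.
\item Delete from $\calC$ every $i$ with $\hF_i>\min_{j\in\calC}\hF_j+t/2$. If $t\le t_{\min}$, go to Step 6.
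\item Let $J=1$ if $t\ge\log L$, and $J=\lceil\sqrt L\rceil$ otherwise. Choose at most $J$ centers in $\calC$ that minimize the covering radius of $\calC$ in the distance $\|SA(x_i-x_j)\|$.
\item Give each $i\in\calC$ the anchor $Ax_j$ of its nearest center $j$. Halve $t$ and go to Step 2.
\item Pick any $j\in\calC$ and give all of $\calC$ the anchor $Ax_j$. Repeat Step 2 and return a minimizer of $\hF_i$ over $\calC$.
\end{enumerate}

\subsection{Error analysis}
The error of a local model depends on the distance from $y_i$ to its anchor. We therefore need to know how widely the predictions $y_i$ of nearly optimal candidates can be spread.

\begin{proposition}\label{prop:width}
Let $R_i=I$, and let $\varepsilon_1,\dots,\varepsilon_M\in[-1,1]$ be deterministic. Define
\[ t_i=\F_i+\varepsilon_i-\min_j(\F_j+\varepsilon_j),\qquad \calY_t=\{y_i:\ t_i\le t\}. \]
With probability at least $0.97$, both of the following hold:
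\begin{enumerate}
\item[(i)] $\|d-y_\theta\|^2\le Cm$, and $\|y_i-y_\theta\|^2\le C(t_i+L)$ for all $i$;
\item[(ii)] $w(\calY_t)\le C\sqrt{tL}$ for all $t>0$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:width}. \end{proof}

Part (ii) matters for $t$ much smaller than $L$, where part (i) alone gives only $w(\calY_t)\le CL$. It needs no assumption on the operator or on the spacing of the dictionary. By (T1), it implies that $\sqrt L$ centers cover $\calY_t$ with squared radius $O(tL/\log L)$. This is the source of the factor $\log L$ in the next result.

\begin{proposition}\label{prop:upper}
Let $0\le\gamma\le L$, and consider problems with $R_i=I$ and effective dimension at most $k$.
\begin{enumerate}
\item[(a)] If all $Q_i$ are equal, Algorithm 1 has tolerance $\gamma$ and uses at most
\[ C\Big(\frac{(k+L)L}{\gamma+\log L}+\log m\Big)\quad\text{solves.} \]
\item[(b)] For arbitrary $Q_i$ and $\gamma\ge1/M$, the same holds with an additional $CkL/\min\{\gamma,1\}^2$ solves.
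\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\subsection{Computational Cost}
Table~\ref{tab} compares the bounds. The upper bounds depend on the operator only through $k$ and $m$.

\begin{table}[h]\centering
\begin{tabular}{l|c|c|c}
Hyperparameter enters & Tolerance & Lower bound & Upper bound\\ \hline
prior mean & $0\le\gamma\le cL$ & $L^2/(\gamma+\log L)$ & $L^2/(\gamma+\log L)$\\
prior mean and covariance & $\gamma_0\le\gamma\le cL$ & $L^2/(\gamma+\log L)$ & $L^2/(\gamma+\log L)$\\
prior mean and noise & $\gamma\ge0$ & $M^{2/3}$ & not studied
\end{tabular}
\caption{Orders of the number of solves for large $M$, bounded $k$, $m\le M$ and fixed $\gamma_0>0$.}\label{tab}
\end{table}

The first row shows an abrupt transition. With $N$ solves, where $CL\le N\le cL^2/\log L$, the best tolerance is of order $L^2/N$. At the end of this range it is still of order $\log L$. A further constant factor in the budget reduces it to zero.

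\section{Conclusions}\label{sec:concl}
For a fixed noise covariance, and under the conditions of Table~\ref{tab}, the cost of EB estimation can be reduced from linear in $M$ to order $\log^2M/(\gamma+\log\log M)$, and no further. When the noise covariance varies together with the prior, a power of $M$ can be unavoidable.

Several questions remain open. Our bounds do not determine the optimal dependence on $k$. We obtain the exact minimizer only for a common covariance, because otherwise the log-determinants are estimated statistically. The upper bound does not cover an unknown scalar noise variance. Finally, we do not know whether the exponent $2/3$ is sharp.

\appendix

\section{Proofs of the lower bounds}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Let $C_0$ be a large constant, fixed last. Put $M'=\lfloor M/2\rfloor$, $n=\lfloor L^2/(C_0\Lambda)\rfloor$ and $\sigma^2=L^2/n$. For suitable constants in the hypotheses,
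\[ C_0L\le n\le L^2-2,\qquad \sigma^2\ge C_0\Lambda . \]
Let $A\in\R^{(n+1)\times n}$ have i.i.d.\ $\calN(0,1/n)$ entries, let $d\sim\calN(0,I)$, and let $u_1,\dots,u_{M'}$ be uniform unit vectors, all independent. For a given $\lambda\in[1/400,1]$, set
\[ \Phi_i=\sqrt L\,\inn{d}{Au_i}-\tfrac{\lambda}{2}L\|Au_i\|^2 . \]
Consider an algorithm that knows $d$, $\lambda$ and the $u_i$, makes $N\le cn$ solves, and outputs an index $\hat\imath$. Steps 1 to 3 show that there is an absolute $c_1>0$ such that, with probability at least $0.85$, some $\bar\Phi\ge0$ satisfies
\begin{equation}\label{eq:claim}
 \max_i\Phi_i\ge\bar\Phi+2c_1\sigma^2,\qquad \Phi_{\hat\imath}\le\bar\Phi+c_1\sigma^2 .
\end{equation}
We call an event \emph{likely} if it fails with probability at most $0.01$. These steps use fewer than fifteen such events.

\paragraph{Step 1: the visible part of $\Phi_i$.} Give $A^\top d$ to the algorithm for free. Let $B\in\R^{n\times n}$ be $A$ followed by the projection onto $d^\perp$, written in an orthonormal basis. It has i.i.d.\ $\calN(0,1/n)$ entries and is independent of $(d,A^\top d)$. Each solve amounts to one query to $B$.

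Put $\kappa=\|A^\top d\|/\sqrt n$, $x_i=\inn{A^\top d}{u_i}/\kappa$ and $\chi_i=\|Bu_i\|^2$. Then
\[ \Phi_i=\phi(x_i)-\tfrac\lambda2L\chi_i,\qquad \phi(x)=\kappa\sqrt L\,x-\frac{\lambda L\kappa^2x^2}{2\|d\|^2}. \]
It is likely that $\|B\|\le3$ and that $\kappa$ and $\|d\|^2/n$ are close to $1$. Since $n\ge C_0L$, the concave function $\phi$ then has $\phi'/\sqrt L\in[0.9,1.1]$ on $[0,2\sqrt L]$.

Given $(d,A^\top d)$, the $x_i$ are i.i.d.\ with density $f(x)\propto(1-x^2/n)^{(n-3)/2}$. Define $x_0$ by $\Prob\{x_i\ge x_0\}=1/M'$. We have $\Prob\{x_i\ge x\}\le e^{-x^2/2}$ for $x\ge0$, and $f(x)\ge ce^{-0.6x^2}$ for $x^2\le n/6$. Hence $\sqrt L\le x_0\le\sqrt{2L}$. We take $\bar\Phi=\phi(x_0)-\lambda L/2$, which is nonnegative, so that
\begin{equation}\label{eq:split}
 \Phi_i-\bar\Phi=\phi(x_i)-\phi(x_0)+\tfrac\lambda2L(1-\chi_i).
\end{equation}

Let $p$ be the density of $H_i=\sqrt L(x_i-x_0)$. Since $-(\log f)'=(n-3)x/(n-x^2)$, on the support of $p$ we have $-(\log p)'(h)\ge1/4$ for $h\ge-L/2$, and $-(\log p)'(h)\le4$ for $h\le L/2$. The second bound gives $p(0)\le5/M'$ and $p(h)\le p(0)e^{-4h}$ for $h\le0$. Therefore, for $0\le\tau\le L/2$,
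\begin{equation}\label{eq:H}
 \Prob\{H_i\ge-\tau\}\ge\frac{e^{\tau/4}}{M'},\qquad \Prob\{H_i>20\}\le\frac{e^{-5}}{M'},\qquad \E\big[e^{5H_i};H_i\le20\big]\le\frac C{M'} .
\end{equation}
In particular, it is likely that all $H_i\le20$.

\paragraph{Step 2: the maximum is large.} Let $\tau=c_2\sigma^2$ for a small absolute $c_2$. By \eqref{eq:H}, there is likely a set $\calJ$ of $J=\lceil e^{\tau/4}/2\rceil$ indices with $H_i\ge-\tau$. We choose it independently of $B$. As $n\ge C_0L$, it is also likely that $|\inn{u_i}{u_j}|\le1/2$ for all $i\ne j$.

Write $B=\sqrt{1-\epsilon^2}B_0+\epsilon B_1$, where $B_0,B_1$ are independent and distributed as $B$. With $U_i=\inn{B_0u_i}{B_1u_i}$,
\[ \chi_i-1=(1-\epsilon^2)(\|B_0u_i\|^2-1)+\epsilon^2(\|B_1u_i\|^2-1)+2\epsilon\sqrt{1-\epsilon^2}\,U_i . \]
By the inequalities of Chebyshev and Markov, it is likely that at least half of $\calJ$ satisfies $|\|B_0u_i\|^2-1|\le C/\sqrt n$. By a union bound, it is likely that $\|B_1u_i\|^2-1\le C\sqrt{\log J/n}$ on $\calJ$.

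Given $B_0$, the $U_i$ are centered Gaussian with covariances $\inn{B_0u_i}{B_0u_j}\inn{u_i}{u_j}/n$. On the half just selected, their variances are at most $2/n$, and $\E(U_i-U_j)^2\ge1/(2n)$ for $i\neq j$. By (T1) and Gaussian concentration, their minimum is likely at most $-c\sqrt{\log J/n}+C/\sqrt n$.

Take $\epsilon$ to be a small absolute constant. Since $J$ is large when $C_0$ is large, some $i\in\calJ$ has $1-\chi_i\ge c\sqrt{\tau/n}$, with $c$ independent of $c_2$. For this index, \eqref{eq:split} gives
\[ \Phi_i-\bar\Phi\ge-2\tau+c\sigma\sqrt\tau=(c\sqrt{c_2}-2c_2)\sigma^2 . \]
For small $c_2$, this is the first inequality of \eqref{eq:claim}, and it fixes $c_1<1$.

\paragraph{Step 3: the output is not large.} Let $\alpha=c_1/12$ and $N+1\le\alpha n/64$. Append the forward query $u_{\hat\imath}$ to the run. For each $i$, stop the run just before the first answer that would make $\|\Pi u_i\|^2>\alpha$, and call $i$ \emph{flagged} if this happens. Otherwise stop at the end. Let $\calT_i$ be the stopped transcript, including the pending query. It determines whether $i$ is flagged, and $\hat\imath$ is always flagged. Write
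\[ 1-\chi_i=X_i+X_i',\qquad X_i=1-\E[\chi_i\mid\calT_i]. \]

We first bound $X_i$, conditionally on $d$, $A^\top d$ and the $u_j$. By (T4), given $\calT_i$ we have $Bu_i=b_i+z$. Here $b_i$ is known and $\|b_i\|\le2\|B\|$. The vector $z$ is centered Gaussian, with variance $\nu/n$ in each of $r$ orthogonal directions, where $1-\alpha\le\nu\le1$ and $r\ge(1-\alpha)n$. Let $\beta\ge0$, $x=2\beta/n$ and $\psi(x)=x-\log(1+x)$. By the symmetry of $z$,
\[ \E[e^{-\beta\chi_i}\mid\calT_i]\ge e^{-\beta\|b_i\|^2}(1+\nu x)^{-r/2}=\exp\big(-\beta+\beta X_i+\tfrac r2\psi(\nu x)\big). \]
The left side has mean $(1+x)^{-n/2}=\exp(-\beta+\frac n2\psi(x))$. Since $\psi(\nu x)\ge\nu^2\psi(x)$ and $\psi(x)\le x^2/2$, we obtain
\[ \E e^{\beta X_i}\le\exp\big(\tfrac n2(1-(1-\alpha)^3)\psi(x)\big)\le e^{3\alpha\beta^2/n}. \]
Let $a=\phi'(x_0)/\sqrt L$ and $\beta=5\lambda L/(2a)\le3L$. By \eqref{eq:H}, the sum of $e^{5H_i+\beta X_i}$ over the indices with $H_i\le20$ has mean at most $Ce^{27\alpha\sigma^2}$. Concavity gives $\phi(x_i)-\phi(x_0)\le aH_i$. By Markov's inequality, it is thus likely that
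\begin{equation}\label{eq:seen}
 \phi(x_i)-\phi(x_0)+\tfrac\lambda2LX_i\le C+6\alpha\sigma^2\quad\text{for all }i .
\end{equation}

Next we count the flagged indices. Write $u_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian. It is likely that all $\|g_i\|^2\ge n/2$. If $\Gamma$ has $n$ of the $g_i$ as its columns, let $\Psi(\Gamma)$ be the maximum of $\|\Pi\Gamma\|_F$ over orthogonal projectors of rank at most $N+1$. This function is $1$-Lipschitz, and its mean is at most $2\sqrt{(N+1)n}\le n\sqrt\alpha/4$. If all $n$ indices are flagged, then $\Psi(\Gamma)\ge n\sqrt{\alpha/2}$, which has probability at most $e^{-\alpha n^2/10}$. There are at most $e^{Ln}$ choices of $\Gamma$, and $n\ge C_0L$. Hence, on a likely event that depends only on the $g_i$, every run flags fewer than $n$ indices.

Finally, $X_i'=-2\inn{b_i}{z}-(\|z\|^2-\nu r/n)$. If $\|b_i\|\le6$, then given $\calT_i$ it exceeds $C\sqrt{\log n/n}$ with probability at most $n^{-2}$. Summing over the flagged indices shows that $\frac\lambda2LX'_{\hat\imath}\le C\sigma\sqrt{\log n}$ is likely. With \eqref{eq:split} and \eqref{eq:seen}, this gives
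\[ \Phi_{\hat\imath}-\bar\Phi\le C+\tfrac12c_1\sigma^2+C\sigma\sqrt{\log n}\le c_1\sigma^2, \]
because $\sigma^2\ge C_0\log L\ge\frac12C_0\log n$. This proves \eqref{eq:claim}.

\paragraph{Step 4: the dictionaries.} Call the first $M'$ candidates active and the others inactive. Spread hyperprior mass $0.01$ evenly over the active ones and $0.99$ evenly over the inactive ones. We condition on $\theta$ being inactive.

For class (a), take $\lambda=1$. Let $\mu_i=\sqrt L\,u_i$ for active $i$, and $\mu_i=0$ otherwise. The data are then pure noise, as above. Setting $\Phi_i=0$ for inactive $i$, we have
\begin{equation}\label{eq:FPhi}
 \F_i=\mathrm{const}-\log\pi_i-\lambda\Phi_i .
\end{equation}
By \eqref{eq:claim}, an active output misses the minimum by at least $\lambda c_1\sigma^2$. An inactive one misses it by at least $2\lambda c_1\sigma^2-\log99$. Both exceed $\gamma+1$ if $C_0$ is large.

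For class (b), use the operator $\operatorname{diag}(A,1)$. Let $v_i=\frac14\sqrt L\,u_i$ for active $i$, and $v_i=0$ otherwise. Let $Q_i$ be the outer product of $(v_i,b)$ with itself, where $b$ is a large number. The data are $(d,bg)$, with $g\sim\calN(0,1+b^{-2})$ independent of $(A,d)$. Then
\[ \F_i=\mathrm{const}-\log\pi_i+\tfrac12\log(1+b^2+\|Av_i\|^2)-\frac{(\inn{d}{Av_i}+b^2g)^2}{2(1+b^2+\|Av_i\|^2)} . \]
Up to a term independent of $i$, this differs from $-\log\pi_i-g\inn{d}{Av_i}+\frac12g^2\|Av_i\|^2$ by an error that tends to zero in probability as $b\to\infty$. The latter expression is \eqref{eq:FPhi} with $\lambda=|g|/4$ and with $d$ multiplied by the sign of $g$. For large $b$, it is likely that $\lambda\in[1/400,1]$, and likely that all errors are below $1/2$.

In both classes the algorithm fails with probability at least $0.8$, averaged over $A$ and the dictionary. It therefore fails with that probability on some fixed problem. \qed

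\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}
Put $\ell=\lceil20\sqrt m\rceil$, and take the largest $m$ with $m\ell\le M$. Then $m\ge cM^{2/3}$. Let $A=[\,G\ \ I\,]$, where $G\in\R^{m\times m}$ has i.i.d.\ $\calN(0,0.01/m)$ entries. The candidates are the pairs $(j,l)$ with $1\le j\le m$ and $1\le l\le\ell$, and the hyperprior is uniform. Candidate $(j,l)$ has
\[ \mu=(e_j,\ (l/\ell)e_j),\qquad Q=0,\qquad R=I-(1-\varsigma^2)e_je_j^\top , \]
where $e_j$ is the $j$th coordinate vector. Up to a common constant, its objective is
\[ \tfrac12\sum_{i\ne j}(d_i-G_{ij})^2+\frac{(d_j-G_{jj}-l/\ell)^2}{2\varsigma^2}. \]
Hold the standardized noise fixed and let $\varsigma\to0$. The value of the true candidate does not change, and every other value tends to infinity almost surely. We can therefore fix $\varsigma\le0.1$ so that, with probability $0.99$, only the true candidate is within $\gamma$ of the minimum. It remains to bound the probability that $N$ solves identify $j$.

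Let $\Prob_j$ be the law of $(G,d)$ given $j$, modified by deleting the terms $G_{ij}$ from $d_i$ for $i\ne j$. The modification changes the law by at most $\frac12\E\|Ge_j\|\le0.05$ in total variation. Let $\Prob_0$ be the law under which $d\sim\calN(0,I)$ is independent of $G$. Then
\[ \frac{d\Prob_j}{d\Prob_0}=\frac{\psi(d_j-G_{jj})}{\varphi(d_j)}, \]
where $\varphi$ is the standard normal density and $\psi$ is the average of the densities of $\calN(l/\ell,\varsigma^2)$.

Each solve is one query to $G$. If the output is $(\hat\jmath,\hat l)$, append the forward query $e_{\hat\jmath}$. For each $j$, stop just before the first answer that would make $\|\Pi e_j\|^2$ or $\|\Pi'e_j\|^2$ exceed $1/2$, and call $j$ flagged if this happens. Let $\calT_j$ be the stopped transcript, including $d$ and the pending query. The index $\hat\jmath$ is flagged. Since $\tr\Pi+\tr\Pi'\le N+1$, at most $2(N+1)$ indices are flagged.

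Under $\Prob_0$ and given $\calT_j$, (T4) shows that $G_{jj}$ is Gaussian with variance at least $1/(400m)\ge\ell^{-2}$. Thus $\E_0[\psi(d_j-G_{jj})\mid\calT_j]$ is a Riemann sum, with step $1/\ell$, of a Gaussian density whose maximum is at most $\ell$. Such a sum is at most $2$. Hence
\[ \Prob_j\{j\text{ flagged},\ |d_j|\le2\}\le\frac2{\varphi(2)}\Prob_0\{j\text{ flagged}\}\le40\,\Prob_0\{j\text{ flagged}\}. \]
Also $\Prob_j\{|d_j|>2\}\le0.01$. Averaging over $j$, the algorithm succeeds with probability at most $0.07+80(N+1)/m$. Tolerance $\gamma$ therefore requires $N+1\ge m/100$. \qed

\section{Error analysis of the method}

\subsection{Proof of Proposition~\ref{prop:width}}\label{app:width}
We discard six events, each of probability at most $1/200$.

\paragraph{Step 1: large scales.} Put $\Delta_i=P_i-P_\theta$ and $D_i=\|y_i-y_\theta\|^2+\|\Delta_i\|_F^2$. We claim that
\begin{equation}\label{eq:aff}
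 \E\big[(p_i(d)/p_\theta(d))^{1/2}e^{D_i/48}\ \big|\ \theta\big]\le1 .
\end{equation}
Let $\Omega=\frac12(Z_i^{-1}+Z_\theta^{-1})\preceq I$ and $V=\frac12\Omega^{-1/2}\Delta_i\Omega^{-1/2}$. The matrices $Z_\theta^{-1}$ and $Z_i^{-1}$ are $\Omega^{1/2}(I\pm V)\Omega^{1/2}$, so $\|V\|<1$. Let $\bar d$ maximize $p_ip_\theta$, and put $r_j=Z_j^{-1}(\bar d-A\mu_j)$. Then $\sqrt{p_ip_\theta}$ is the density of $\calN(\bar d,\Omega^{-1})$ multiplied by
\[ \det(I-V^2)^{1/4}\exp\big(-\tfrac14\|r_i\|^2_{Z_i}-\tfrac14\|r_\theta\|_{Z_\theta}^2\big)\le\det(I-V^2)^{1/4}e^{-\|r_\theta-r_i\|^2/8}. \]
For $d=\bar d+\Omega^{-1/2}z$, we have $y_i-y_\theta=r_\theta-r_i+2\Omega^{1/2}Vz$. Hence
\[ D_i\le2\|r_\theta-r_i\|^2+8\|Vz\|^2+4\|V\|_F^2 . \]
For standard Gaussian $z$,
\[ \E e^{\|Vz\|^2/6}=\det(I-V^2/3)^{-1/2}\le\det(I-V^2)^{-1/6}. \]
Also $e^{\|V\|_F^2/12}\le\det(I-V^2)^{-1/12}$. Multiplying these bounds proves \eqref{eq:aff}.

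Note that $\E[\|d-y_\theta\|^2\mid\theta]=\tr Z_\theta^{-1}\le m$. After discarding three events, we therefore have
\[ \sum_i(p_i/p_\theta)^{1/2}e^{D_i/48}\le200M,\qquad \pi_\theta\ge\frac1{200M},\qquad \|d-y_\theta\|^2\le200m . \]
It follows that
\begin{equation}\label{eq:D}
 t_i\ge\F_i-\F_\theta-2\ge D_i/24-CL ,
\end{equation}
which proves (i). A set of $M$ points in a ball of radius $r$ has width at most $r\sqrt{2L}$. This proves (ii) for $t\ge L$.

\paragraph{Step 2: perturbing the noise.} Condition on $(\theta,s)$. As a function of $\eta\sim\calN(0,I)$, the difference $\ell_i=\F_\theta-\F_i-\varepsilon_i$ is a quadratic polynomial,
\[ \ell_i(\eta)=\ell_i(0)+\inn{b_i}{\eta}+\tfrac12\eta^\top\Delta_i\eta,\qquad \nabla\ell_i(\eta)=b_i+\Delta_i\eta=y_i-y_\theta . \]
Since $\|\Delta_i\|\le1$, we may discard a fourth event and assume that $\|\Delta_i\eta\|\le\|\Delta_i\|_F+C\sqrt L$ for all $i$. By \eqref{eq:D}, every index with $t_i\le L$ then belongs to
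\[ \calJ=\{i:\ \|b_i\|^2+\|\Delta_i\|_F^2\le C_1L\}, \]
where $C_1$ is a large constant. This set contains $\theta$ and does not depend on $\eta$. Define
\[ U(x)=\max_{i\in\calJ}\ell_i(x),\qquad h(x)=\max_{i\in\calJ}\big(|\inn{b_i}{x}|+|x^\top\Delta_ix-\tr\Delta_i|\big). \]
Gaussian tail bounds and the Hanson-Wright inequality give $\E h\le CL$.

For $\tau>0$, let $a=e^{-\tau}$ and $\beta=\sqrt{1-a^2}$. The Ornstein-Uhlenbeck semigroup is $\mathsf T_\tau U(\eta)=\E_gU(a\eta+\beta g)$, with $g$ standard Gaussian. Expanding the polynomial gives
\[ \ell_i(a\eta+\beta g)=\ell_i(\eta)+a\beta\inn{g}{\nabla\ell_i(\eta)}+(1-a)\inn{b_i}{\beta g-\eta}+\tfrac12\beta^2(g^\top\Delta_ig-\eta^\top\Delta_i\eta). \]
For $i\in\calJ$, the last two terms together are at most $\tau(h(\eta)+h(g))$ in absolute value. Therefore $U_\tau=(\mathsf T_\tau U-U)/\tau$ satisfies, for every $\eta$,
\begin{equation}\label{eq:ou}
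 \tau\big(U_\tau(\eta)+h(\eta)+\E h\big)\ \ge\ \E_g\max_{i\in\calJ}\big[\ell_i(\eta)-U(\eta)+a\beta\inn{g}{\nabla\ell_i(\eta)}\big]\ \ge\ 0 .
\end{equation}
The last inequality follows by keeping only an index that attains $U(\eta)$.

\paragraph{Step 3: all small scales at once.} By \eqref{eq:ou}, the negative part of $U_\tau$ has mean at most $2\E h$. The semigroup preserves the Gaussian measure, so $\E U_\tau=0$. Hence $\E|U_\tau|\le4\E h$ for every $\tau$. Telescoping gives
\[ U_{j\tau}=\frac1j\sum_{l=0}^{j-1}\mathsf T_\tau^lU_\tau . \]
By (T3), the event $\{\sup_jU_{j\tau}>800\,\E h\}$ has probability at most $1/200$. These events increase as $\tau$ runs through $1,\frac12,\frac14,\dots$, so their union obeys the same bound. We discard this union and the event $\{h(\eta)>200\,\E h\}$.

The left side of \eqref{eq:ou} is now at most $C\tau L$ whenever $\tau$ is a power of two. For $t\le L$, restrict the maximum to the indices with $t_i\le t$. They lie in $\calJ$ and satisfy $\ell_i-U\ge-t$, so
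\[ a\beta\,w(\calY_t)\le t+C\tau L . \]
Choose a power of two $\tau\in(t/(2L),t/L]$. Then $a\beta\ge c\sqrt\tau$, and (ii) follows. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
The constant $C_S$ is fixed last, and the constants $C$ below do not depend on it. Note that $\Lambda\le2L$.

\paragraph{Step 1: the offsets.} Consider \eqref{eq:sphere}. For unit vectors $\omega,\omega'$ with inner product $\rho$, the vectors $G^\top\omega$ and $G^\top\omega'$ are standard Gaussian with correlation $\rho$. Integrating over $G$ gives $\E\zeta_i=(\det Z_i)^{-1/2}$ and
\[ \frac{\E\zeta_i^2}{(\E\zeta_i)^2}=\E_\rho\det(I-\rho^2P_i^2)^{-1/2}\le\E_\rho(1-\rho^2)^{-k}=\prod_{l=1}^k\frac{q_0-2l}{q_0-2l-1}\le1+\frac{Ck}{q_0}. \]
We used $1-\rho^2x\ge(1-\rho^2)^x$ for $x\in[0,1]$, and the fact that $1-\rho^2$ has the law $\mathrm{Beta}(\frac{q_0-1}2,\frac12)$. By Chebyshev's inequality, $-\log\zeta_i$ is within $\min\{\gamma,1\}/4$ of $\frac12\logdet Z_i$ with probability at least $3/4$. After taking medians, $|\tF_i-\F_i|\le\min\{\gamma,1\}/4$ for all $i$ with probability $0.99$.

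We condition on such offsets and apply Proposition~\ref{prop:width} with $\varepsilon_i=\tF_i-\F_i$. If all $Q_i$ are equal, this difference is constant and we take $\varepsilon_i=0$. In either case $t_i=\tF_i-\min_j\tF_j$. We now fix data for which (i) and (ii) hold. The sketch $S$ is independent of them.

\paragraph{Step 2: properties of the sketch.} Write $Q_i=K_iK_i^\top$ with $K_i$ of full column rank, and put $W_i=AK_i(I+K_i^\top A^\top AK_i)^{-1/2}$. Completing the square gives affine coordinates $z$ on the domain of $f_i$ in which
\[ f_i(x)=\tF_i+\tfrac12\|z\|^2,\qquad Ax=y_i+W_iz,\qquad W_iW_i^\top=P_i . \]
Set $y_0=d$ and $W_0=0$. Consider all matrices $B=[\,u\ \ u'\ \ W_i\ \ W_j\,]$, where $0\le i,j\le M$ and $u,u'$ are zero or normalized differences of $y_0,\dots,y_M$. There are at most $e^{CL}$ of them, and each has $\|B\|\le2$ and $\|B\|_F^2\le2k+2$. Apply (T2) to the image of the unit ball under each $B$. With probability $0.99$, all of them satisfy
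\begin{equation}\label{eq:embed}
 \|B^\top EB\|\le\delta,\qquad \delta^2=\frac{C\Lambda}{C_SL}\le\frac14 .
\end{equation}

Let $r_t^2=C_2tL/\Lambda$, where $C_2$ is an absolute constant chosen in Step 4. We claim that with probability $0.99$, every level $t=2^{-l}(m+L)>t_{\min}$ satisfies
\begin{equation}\label{eq:scale}
 |a^\top Ea|\le Ct/\sqrt{C_S}\quad\text{for all }a\in\calY_t-\calY_t\text{ with }\|a\|\le r_t ,
\end{equation}
provided \eqref{eq:embed} holds. For $t>L$, this follows from \eqref{eq:embed}, since $\|a\|^2\le Ct$ by (i). There are at most $CL$ other levels. At each of them, the set in \eqref{eq:scale} has width at most $C\sqrt{tL}$ by (ii). Apply (T2) with $u^2=C\log L$, so that $ur_t\le C\sqrt{tL}$. On that set,
\[ \big|\|Sa\|-\|a\|\big|\le C\sqrt{tL/q}\le C\sqrt{t\Lambda/(C_SL)} . \]
Multiplying by $\|Sa\|+\|a\|\le Cr_t$ gives \eqref{eq:scale}.

\paragraph{Step 3: the error of a local model.} Suppose candidate $i$ has the anchor $y=y_j+W_jz'$. Put $a=y_i-y_j$, $v=a-W_jz'$ and $\varrho^2=\|a\|^2+\|z'\|^2$. By \eqref{eq:local},
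\begin{equation}\label{eq:quad}
 f_i^y-\tF_i=\tfrac12z^\top(I+W_i^\top EW_i)z+z^\top W_i^\top Ev+\tfrac12v^\top Ev .
\end{equation}
By \eqref{eq:embed}, the Hessian is at least $I/2$, and
\[ \|W_i^\top Ev\|\le\delta\varrho,\qquad |v^\top Ev-a^\top Ea|\le3\delta\varrho\|z'\| . \]
Hence the minimizer $z_i$ and the minimum $\hF_i$ satisfy
\begin{equation}\label{eq:err}
 \|z_i\|\le2\delta\varrho,\qquad |\hF_i-\tF_i|\le\tfrac12|a^\top Ea|+\delta^2\varrho^2+2\delta\varrho\|z'\| .
\end{equation}

\paragraph{Step 4: the induction.} We show that before each pruning, $\calC$ contains every minimizer of $\tF$, and all $i\in\calC$ satisfy
\begin{equation}\label{eq:inv}
 |\hF_i-\tF_i|\le\tfrac18\max\{t,t_i\},\qquad \|z_i\|^2\le\max\{t,t_i\}.
\end{equation}
At the first level, $j=0$ and $z'=0$, and (i) gives $\|a\|^2\le C\max\{t,t_i\}$. Since $|a^\top Ea|\le\delta\|a\|^2$ and $\delta\le C/\sqrt{C_S}$, \eqref{eq:err} gives \eqref{eq:inv}.

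Assume \eqref{eq:inv} at level $t$. Then $\min_{\calC}\hF$ is within $t/8$ of $\min\tF$, so every minimizer of $\tF$ survives the pruning. If $t_i>t$, then $\hF_i>\min\tF+7t/8$, so $i$ is deleted. All survivors therefore have $t_i\le t$ and $\|z_i\|^2\le t$.

Suppose that $t>t_{\min}$, so that $\gamma<2t$. We check that each survivor $i$ receives a center $j$ with $\|y_i-y_j\|\le r_t$.
\begin{itemize}
\item If $t\ge\log L$, then $t\ge\Lambda/3$. By (i), $\|y_i-y_j\|^2\le C(t+L)\le CtL/\Lambda$.
\item If $t<\log L$, then $\Lambda\le3\log L$. Take $r^2=CtL/\log L$. By (ii) and (T1), a maximal $r$-separated subset of $\{y_i:i\in\calC\}$ has at most $\sqrt L$ points. It covers this set with radius $r$. By \eqref{eq:embed}, any two survivors satisfy
\[ \tfrac12\|y_i-y_j\|-4\sqrt t\le\|SA(x_i-x_j)\|\le2\|y_i-y_j\|+4\sqrt t . \]
The centers chosen by the algorithm thus give $\|y_i-y_j\|\le4r+16\sqrt t$.
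\end{itemize}
Both bounds are at most $r_t$ for a suitable $C_2$.

The new anchor of $i$ is $y_j+W_jz_j$. In \eqref{eq:err} we therefore have $\|z'\|^2\le t$ and $\varrho^2\le CtL/\Lambda$, so $\delta^2\varrho^2\le Ct/C_S$. With \eqref{eq:scale}, the new error is at most $Ct/\sqrt{C_S}$, and the new $\|z_i\|^2$ is at most $Ct/C_S$. For large $C_S$, this is \eqref{eq:inv} at level $t/2$.

After the last pruning, every survivor has $t_i\le t_{\min}$. If $t_{\min}=\gamma/2$, every survivor is within $\gamma$ of the minimum of $\F$. This always applies in case (b), provided $C_T\ge2$.

\paragraph{Step 5: the exact minimizer.} It remains to treat a common covariance with $t_{\min}=M^{-C_T}$. Here all $W_i$ equal one matrix $W$. The difference $\F_i-\F_{i'}$ is affine in $\eta$, with the deterministic gradient $y_{i'}-y_i$. The Gaussian density is bounded, so we may also assume, at a cost of $0.01$ in probability, that the data satisfy
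\begin{equation}\label{eq:sep}
 |\F_i-\F_{i'}|\ge\frac{\|y_i-y_{i'}\|}{100M^2}\quad\text{for all }i,i' .
\end{equation}
In the final step all survivors share one anchor $y$. Put $v_i=y_i-y$. By \eqref{eq:quad}, the error $\hF_i-\tF_i$ equals $\frac12v_i^\top E'v_i$, where
\[ E'=E-EW(I+W^\top EW)^{-1}W^\top E . \]
By (ii), $\operatorname{diam}\calY_t\le C\sqrt{tL}$, so every survivor has $\varrho\le C\sqrt{tL}$. By \eqref{eq:embed}, the errors of two survivors differ by
\[ \tfrac12\big|(y_i-y_{i'})^\top E'(v_i+v_{i'})\big|\le C\sqrt{tL}\,\|y_i-y_{i'}\| . \]
The constant here does not depend on $C_T$, and $t\le M^{-C_T}$. For large $C_T$, the difference is at most half the right side of \eqref{eq:sep}. Thus $\hF$ and $\F$ order the survivors in the same way, and the output minimizes $\F$.

\paragraph{Step 6: the cost.} The failure probabilities add up to at most $0.07$. The sketch costs $q$ solves, and the offsets cost $O(kL/\min\{\gamma,1\}^2)$ solves when they are needed. There are $O(\log(m+L))$ levels with one center, at two solves each. Levels with $\lceil\sqrt L\rceil$ centers occur only if $\Lambda\le3\log L$, and there are $O(L)$ of them. Together they cost $O(L^{3/2})=O(L^2/\Lambda)$ solves. The final step costs two more. \qed

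\begin{thebibliography}{99}\small
\bibitem{Amsel} N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.
\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{Chatterjee} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{CMSS} J. Chung, S. M. Miller, M. Sabat\'e Landman, and A. K. Saibaba. Efficient hyperparameter estimation in Bayesian inverse problems using sample average approximation. arXiv:2412.02773, 2024.
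\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24, 1981.
\bibitem{Garsia} A. M. Garsia. A simple proof of E. Hopf's maximal ergodic theorem. \emph{J. Math. Mech.}, 14, 1965.
\bibitem{GM} A. Guionnet and M. Ma\"{\i}da. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.}, 222, 2005.
\bibitem{HSCM} K. A. Hall-Hooper, A. K. Saibaba, J. Chung, and S. M. Miller. Efficient iterative methods for hyperparameter estimation in large-scale linear inverse problems. arXiv:2311.15827, 2023.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.
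\bibitem{PW} M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{RS} S. Reilly and G. Stadler. Amortized low-rank approximation for hyperparameter marginalization in PDE-governed Bayesian inverse problems. arXiv:2607.03355, 2026.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{SS} E. M. Stein and J.-O. Str\"omberg. Behavior of maximal functions in $\R^n$ for large $n$. \emph{Ark. Mat.}, 21, 1983.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZLLM} Q. Zhou, W. Liu, J. Li, and Y. M. Marzouk. An approximate empirical Bayesian method for large-scale linear-Gaussian inverse problems. \emph{Inverse Problems}, 34, 2018.
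\end{thebibliography}

\end{document}
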